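# A Short Proof of the Dimension-Adaptive Bound on Compressive FLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection makes it possible to classify data of very high, or infinite, dimension in a small space. Kabán and Durrant bounded the error of the compressive Fisher Linear Discriminant (FLD) in terms of the trace of the class covariance, with no dependence on the ambient dimension. Their proof, like the shorter one available through Gaussian process theory, controls the projected covariance in all directions at once. We show that one direction per pair of classes suffices. The theorem then follows from the Cauchy–Schwarz inequality, the triangle inequality and a single Chernoff bound. The proof is self-contained and works directly in $\ell_2$. It also removes the logarithmic factor, and one of the two terms of the failure probability, from the original statement.

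**Keywords:** Random Projections, Fisher Linear Discriminant, Effective Rank

## 1 Introduction and problem setting

When data vary mostly along a few directions, the cost of randomly compressing them should not depend on the dimension of the surrounding space. Kabán and Durrant [6, Theorem 2] established this for FLD, with Gaussian classes in $\ell_2$ that share a trace-class covariance $\Sigma$, and a Gaussian projection $R$ with $k$ rows. They use the Johnson–Lindenstrauss (JL) lemma to keep the class means apart, and they separately bound $\lambda_{\max}(R\Sigma R^T)$. Most of the work is in the second task. It needs a concentration inequality, a net on the sphere, an approximation step, and a second pass through that step to adjust the constants.

Later work developed the eigenvalue estimate further. Kabán [5] gave dimension-free bounds on both extreme eigenvalues of $R\Sigma R^T$ as part of a finite sample analysis. The shortest earlier route to the theorem that we know of combines the JL lemma with the Chevet–Gordon type bound

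$$\sqrt{\lambda_{\max}(R\Sigma R^T)}\leqslant \sqrt{Tr(\Sigma)}+\sqrt{\lambda_{\max}(\Sigma)}\,\big(\sqrt k+\sqrt{2t}\big)\qquad\text{with probability at least } 1-e^{-t}.$$

This bound is derived from the Sudakov–Fernique comparison inequality and Gaussian concentration for Lipschitz functions; see [7, Lemma 4], applied to an ellipsoid. In a closely related geometric problem, Bandeira, Mixon and Recht [1] give conditions for two ellipsoids to stay disjoint after projection. They treat classes pair by pair and single out the line through the two centres, as we do, but they rely on Gordon's escape through a mesh theorem. Each of these arguments needs control of an extremum of a Gaussian process.

Here we avoid that step. The Fisher direction is the best one for separating two projected classes, so any other direction gives a lower bound on their separation. We take the line joining the projected means. What remains is one scalar tail bound, whose proof is about as long as that of the JL lemma alone, and which replaces both the JL lemma and the eigenvalue estimate.

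Two devices are borrowed. Testing against the image of a fixed vector, and conditioning on that image, is the one-dimensional case of the least squares dual certificate of Fuchs [4], as analysed for Gaussian matrices by Candès and Recht [2, Section 2.2]. They too use it as an elementary alternative to Gordon's theorem. Applying a Chernoff bound to a difference of independent sums of squared Gaussians is the method of Dasgupta and Gupta [3]. Our contribution is to show that together these give the whole of the FLD theorem. No result from the cited papers is assumed.

### 1.1 Problem setting

There are $m\geqslant2$ Gaussian classes in $\ell_2$ (or $\mathbb R^d$), with priors $\pi_0,\dots,\pi_{m-1}$ and a common trace-class covariance $\Sigma$. We write

$$T=Tr(\Sigma),\qquad \lambda=\lambda_{\max}(\Sigma),\qquad r(\Sigma)=T/\lambda ,$$

so that $r(\Sigma)$ is the effective rank. As in [6], the training set is held fixed. The mean estimates $\hat\mu_0,\dots,\hat\mu_{m-1}$ are therefore fixed vectors, which are distinct for almost every training set. The matrix $R$ has $k$ rows and i.i.d. $\mathcal N(0,1)$ entries.

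**Random projection in $\ell_2$.** This paragraph only fixes the meaning of the matrix notation in infinite dimensions. For $x\in\ell_2$, the series $Rx=\sum_j x_jR_{\cdot j}$ converges in mean square. These vectors are jointly Gaussian with $\mathrm E[(Rx)(Rx')^T]=\langle x,x'\rangle I_k$. Hence, for any fixed orthonormal basis $(f_j)$, the vectors $Rf_j$ are i.i.d. $\mathcal N(0,I_k)$, and

$$\Sigma^{1/2}R^T=\sum_j(\Sigma^{1/2}f_j)(Rf_j)^T .\tag{1}$$

This series converges in mean square in Hilbert–Schmidt norm, because its terms are orthogonal and their expected squared norms sum to $kT$. Almost surely the sum does not depend on the basis, since its $l$-th row is $(R\Sigma^{1/2}e_l)^T$, where $e_l$ is the $l$-th coordinate vector. The projected covariance is $R\Sigma R^T=(\Sigma^{1/2}R^T)^T(\Sigma^{1/2}R^T)$. Its inverse appears in the definition of the error in [6], which thus presupposes $\mathrm{rank}(\Sigma)\geqslant k$. The inverse then exists almost surely.

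**The estimated error.** For $v\in\ell_2$, let

$$\Delta(v)=\|(R\Sigma R^T)^{-1/2}Rv\|$$

be its Mahalanobis length after projection. The quantity bounded in [6] is the *estimated error* of compressive FLD. This is the error of the rule that picks the nearest mean in Mahalanobis distance, when the projected classes are $\mathcal N(R\hat\mu_y,R\Sigma R^T)$.

After whitening, these classes have identity covariance and their centres are at distances $\Delta(\hat\mu_y-\hat\mu_i)$. A point of class $y$ is nearer to centre $i$ than to its own centre when its standard normal displacement towards centre $i$ exceeds half that distance. With $\Phi$ the standard normal distribution function, a union bound gives

$$\hat{\Pr}_{(x_q,y_q)}[\hat h^R(Rx_q)\neq y_q]\leqslant\sum_{y=0}^{m-1}\pi_y\sum_{i\neq y}\Phi\left(-\tfrac12\Delta(\hat\mu_y-\hat\mu_i)\right).\tag{2}$$

For $m=2$ this is an equality, and is eq. (5) of [6]. So the task is to bound $\Delta(v)$ from below for a fixed $v$.

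## 2 A special case: spherical classes

The following example is not used in the proof, but it shows what to look for. Let $\Sigma=\lambda I_d$ with $d>k$, and let $\|v\|=1$. Then $\lambda\Delta(v)^2$ is the squared length of the orthogonal projection of $v$ onto a uniformly random $k$-dimensional subspace. It is therefore distributed as $X/(X+X')$, with independent $X\sim\chi^2_k$ and $X'\sim\chi^2_{d-k}$. Putting $Y=\lambda X'$, we have in distribution

$$\frac1{\Delta(v)^2}=\lambda+\frac YX .$$

Thus only a ratio of two independent scalars matters. We shall see that for every $\Sigma$ one has $1/\Delta(v)\leqslant\sqrt\lambda+\sqrt{Y/X}$, where $Y$ is now a weighted sum of squared Gaussians, still independent of $X$.

## 3 Main result: the bound on compressive functional FLD

**Theorem 1.** *In the setting of Section 1.1, let $\epsilon\in(0,1)$ and let $B\geqslant 1+2\sqrt{k/r(\Sigma)}$.*

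*a) If $m=2$, then with probability at least $1-\exp(-k\epsilon^2/4)$ over $R$,*

$$\hat{\Pr}_{(x_q,y_q)}[\hat h^R(Rx_q)\neq y_q]\leqslant\Phi\left(-\frac12\,\frac{\sqrt{(1-\epsilon)k}\,\|\hat\mu_0-\hat\mu_1\|}{\sqrt{Tr(\Sigma)}\;B}\right).\tag{3}$$

*b) For any $m\geqslant2$, with probability at least $1-\frac{m(m-1)}2\exp(-k\epsilon^2/4)$ over $R$,*

$$\hat{\Pr}_{(x_q,y_q)}[\hat h^R(Rx_q)\neq y_q]\leqslant\sum_{y=0}^{m-1}\pi_y\sum_{i\neq y}\Phi\left(-\frac12\,\frac{\sqrt{(1-\epsilon)k}\,\|\hat\mu_y-\hat\mu_i\|}{\sqrt{Tr(\Sigma)}\;B}\right).\tag{4}$$

*In particular, if $k\leqslant C\cdot r(\Sigma)$ and $0<\eta\leqslant\frac{\sqrt{k/r(\Sigma)}}{1+2\sqrt{C\log5}}$, then a) and b) hold with*

$$B=1+4\sqrt{C\log(1+2/\eta)}.\tag{5}$$

With the choice (5), inequalities (3) and (4) are exactly those of [6, Theorem 2]. That theorem allows an additional failure probability of $\exp(-k\log(1+2/\eta))$ in each part, so it follows in full. The choice $B=1+2\sqrt{k/r(\Sigma)}$ dispenses with $C$, $\eta$ and the logarithm, whose removal was anticipated in [6].

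We record one consequence before giving the proof in Section 3.2.

### 3.1 Choice of the projection dimension

**Corollary 1.** *Let $\delta,\beta\in(0,1/2)$, $L=\log\frac{m-1}{2\delta}$ and $D=\min_{i\neq y}\|\hat\mu_y-\hat\mu_i\|$. Suppose that $D^2\geqslant256\,\lambda L$ and*

$$k\geqslant\max\left\{\frac{64\,TL}{D^2},\ 16\log\frac{m(m-1)}{2\beta}\right\}.$$

*Then the estimated error is at most $\delta$ with probability at least $1-\beta$.*

*Proof.* Use (4) with $\epsilon=1/2$ and $B=1+2\sqrt{k/r(\Sigma)}$. The failure probability is at most $\beta$, and

$$B\sqrt{T/k}=\sqrt{T/k}+2\sqrt\lambda\leqslant \frac{D}{4\sqrt L}.$$

Each value of $\Phi$ in (4) is therefore at most $\Phi(-\sqrt{2L})\leqslant\frac12e^{-L}=\delta/(m-1)$. □

This is an explicit form of the $\mathcal O(\log m)$ requirement in [6, Corollary 1]. The separation condition on $D$ takes the place of the restriction $k\leqslant C\cdot r(\Sigma)$.

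### 3.2 Proof of Theorem 1

We first prove the bound for a single vector.

**Theorem 2.** *For any fixed nonzero $v\in\ell_2$ and $\epsilon\in(0,1)$, with probability at least $1-\exp(-k\epsilon^2/4)$,*

$$\Delta(v)\geqslant\frac{\sqrt{(1-\epsilon)k}\;\|v\|}{\sqrt T+2\sqrt{k\lambda}} .\tag{6}$$

*Proof of Theorem 2.* By scaling, assume $\|v\|=1$. Complete $f_0=v$ to an orthonormal basis by choosing $f_1,f_2,\dots$ to diagonalise the quadratic form of $\Sigma$ on $v^\perp$, which is possible because $\Sigma$ is compact. The vectors $\Sigma^{1/2}f_j$, $j\geqslant1$, are then mutually orthogonal. Their squared lengths $\sigma_j=\langle f_j,\Sigma f_j\rangle$ satisfy $\sigma_j\leqslant\lambda$ and $\sum_{j\geqslant1}\sigma_j\leqslant T$.

*Step 1 [One direction].* Put

$$X=\|Rv\|^2,\qquad w=\frac{Rv}{\|Rv\|},\qquad z_j=w^TRf_j,\qquad Y=\sum_{j\geqslant1}\sigma_jz_j^2 .$$

Conditionally on $Rv$, the unit vector $w$ is fixed and $Rf_1,Rf_2,\dots$ are i.i.d. $\mathcal N(0,I_k)$. So $z_1,z_2,\dots$ are i.i.d. $\mathcal N(0,1)$ and independent of $X\sim\chi^2_k$.

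The Cauchy–Schwarz inequality, eq. (1) and the triangle inequality give, in turn,

$$\begin{aligned}\sqrt X=w^TRv&\leqslant\Delta(v)\,\sqrt{w^TR\Sigma R^Tw}\\&=\Delta(v)\,\Big\|\sqrt X\,\Sigma^{1/2}v+\sum_{j\geqslant1}z_j\Sigma^{1/2}f_j\Big\|\\&\leqslant\Delta(v)\,\big(\sqrt{\lambda X}+\sqrt Y\big).\end{aligned}\tag{7}$$

*Step 2 [One Chernoff bound].* Let $a=(1-\epsilon)k/(T+k\lambda)$ and $t_j=\epsilon a\sigma_j$. Then $0\leqslant t_j\leqslant k\lambda/(T+k\lambda)<1$, so

$$\sum_{j\geqslant1}\log\frac1{1-t_j}\leqslant\sum_{j\geqslant1}\frac{t_j}{1-t_j}\leqslant\frac{T+k\lambda}{T}\cdot\epsilon aT=k\epsilon(1-\epsilon).$$

A standard normal $z$ has $\mathrm E\,e^{tz^2/2}=(1-t)^{-1/2}$ for $t<1$. Apply Markov's inequality and independence, with monotone convergence for the infinite product. Since $\log(1+\epsilon)\geqslant\epsilon-\epsilon^2/2$, we get

$$\begin{aligned}\Pr[aY\geqslant X]&\leqslant\mathrm E\,e^{\epsilon(aY-X)/2}=(1+\epsilon)^{-k/2}\prod_{j\geqslant1}(1-t_j)^{-1/2}\\&\leqslant\exp\left(-\frac k2\Big(\epsilon-\frac{\epsilon^2}2\Big)+\frac k2\,\epsilon(1-\epsilon)\right)=\exp(-k\epsilon^2/4).\end{aligned}$$

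Outside this event $Y/X<1/a$, and (7) yields

$$\frac1{\Delta(v)}\leqslant\sqrt\lambda+\sqrt{\frac{T+k\lambda}{(1-\epsilon)k}}\leqslant\frac{\sqrt T+2\sqrt{k\lambda}}{\sqrt{(1-\epsilon)k}}.\qquad\square$$

*Proof of Theorem 1.* Apply Theorem 2 to the $m(m-1)/2$ differences $\hat\mu_y-\hat\mu_i$ with $y<i$, and take a union bound. Since $\Delta(-v)=\Delta(v)$ and $\sqrt T+2\sqrt{k\lambda}\leqslant\sqrt T\,B$, substituting (6) into (2) proves b). Part a) is the case $m=2$, as $\pi_0+\pi_1=1$.

Under the hypotheses of the last claim, $\eta\leqslant\sqrt C/(1+2\sqrt{C\log5})<1$, so $\log(1+2/\eta)>1$. Hence

$$1+2\sqrt{k/r(\Sigma)}\leqslant1+2\sqrt C\leqslant1+4\sqrt{C\log(1+2/\eta)},$$

and (5) is an admissible value of $B$. □

## 4 Conclusions

The dimension-adaptive bound of Kabán and Durrant, in both its two-class and multi-class forms, can be proved without nets, comparison inequalities or concentration for Lipschitz functions. Along the line joining two projected means, the noise has one part bounded in terms of $\lambda_{\max}(\Sigma)$ and another that is independent of the projected distance. The moment generating function of a squared Gaussian then suffices to finish the proof.

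The argument does not bound $\lambda_{\max}(R\Sigma R^T)$, so the estimates in [5–7] remain the appropriate tools when uniform control over directions is needed. Like the original theorem, ours concerns the estimated error. The further effects of a finite training sample are treated in [5].
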